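# Stochastic Convex Programming: Which Feasible Sets Can Be Induced?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar and Wets attached four induced feasible sets to a two-stage stochastic convex program. We determine all quadruples of sets that arise in this way on any probability space that is nonatomic or has infinitely many atoms. We do so for convex and for linear programs, with and without strict feasibility. This settles a question they left open about singularly induced feasibility. The sets of decisions that almost surely admit a recourse are exactly the countable intersections of convex $F_\sigma$ sets. These are all the convex $F_{\sigma\delta}$ sets in dimensions one and two, but in no higher dimension. For strictly feasible programs whose almost surely feasible decisions form a bounded set, we obtain the value of the dual problem with summable multipliers. We also obtain a necessary and sufficient condition for this dual to have no gap, whatever the costs.

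## 1. Introduction

We work with the model of Rockafellar and Wets [1], [2], [3]. Let $(S,\Sigma,\sigma)$ be a probability space, and let $C_1\subset R^n$ and $C_2\subset R^{n_2}$ be nonempty closed convex sets. Let $\mathcal Z$ be the set of essentially bounded measurable functions from $S$ to $C_2$. Problem P is to minimize

$$f_{10}(x)+\int f_{20}(s,x,z(s))\,\sigma(ds)\tag{1.1}$$

over $x\in K_1=\{x\in C_1: f_{1i}(x)\le0,\ i=1,\dots,m_1\}$ and $z\in\mathcal Z$, subject to

$$f(s,x,z(s))\le 0\ \text{ a.s.},\qquad\text{where } f=\max_{1\le i\le m_2}f_{2i}.\tag{1.2}$$

All the functions are finite and convex in the decision variables. As functions of $s$, the cost $f_{20}$ is summable and the other $f_{2i}$ are bounded and measurable. The *basic dual* D is to maximize, over nonnegative $y_1\in R^{m_1}$ and $y_2\in\mathcal L^1_{m_2}$, the function

$$g(y)=\inf_{C_1\times\mathcal Z}\Big\{f_{10}+\sum_i y_{1i}f_{1i}+\int\Big(f_{20}+\sum_i y_{2i}f_{2i}\Big)d\sigma\Big\}.$$

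The program is *strictly feasible* if, for some $\varepsilon>0$, some $(\tilde x,\tilde z)\in C_1\times\mathcal Z$ makes all constraint functions at most $-\varepsilon$ almost surely. We call it *linear* if $C_2$ is polyhedral and the $f_{2i}(s,\cdot,\cdot)$, $i\ge1$, are affine.

Let $T_k$ be the union of the $k$ heaviest atoms of $\sigma$, or of all atoms if there are fewer. A function $\theta\in\mathcal L^\infty$ is *singularly nonpositive* if $\lim_k\operatorname{ess\,sup}_{S\setminus T_k}\theta\le0$. A continuous linear functional on $\mathcal L^\infty$ is *singular* if there are measurable sets $S_k\uparrow S$ such that it annihilates every function supported in some $S_k$. Put

$$\Omega(s)=\{x: f(s,x,z)\le 0\text{ for some }z\in C_2\}.$$

Four subsets of $R^n$ are studied in [3].

- The *induced* set $K_2$ consists of the $x$ for which some $z\in\mathcal Z$ satisfies (1.2).
- The *$\sigma$-induced* set $K_2^\sigma$ consists of the $x$ that lie in $\Omega(s)$ almost surely.
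- The *singularly induced* set $K_2^\circ$ consists of the $x$ for which some $z\in\mathcal Z$ makes $f(\cdot,x,z(\cdot))$ singularly nonpositive.
- The set $K_2^{\circ\circ}$ consists of the $x$ such that, for all nonnegative singular functionals $y^\circ_1,\dots,y^\circ_{m_2}$,

$$\inf_{z\in\mathcal Z}\ \sum_i y_i^\circ\big(f_{2i}(\cdot,x,z(\cdot))\big)\le0.\tag{1.3}$$

Theorem 1 of [3] says that $\inf\mathrm P=\max\mathrm D$ when P is strictly feasible and $\operatorname{ri}K_1\subset K_2^\circ$. The authors observe that $K_2^{\circ\circ}$ may replace $K_2^\circ$ there. They leave open whether anything beyond the inclusion $K_2^\circ\subset K_2^{\circ\circ}$ relates the two sets.

We ask a question that contains theirs: *which sets can these four be?* Call $(A,B,E,H)$ *realizable* on a probability space if it equals $(K_2,K_2^\sigma,K_2^\circ,K_2^{\circ\circ})$ for some program on that space. Let $\mathcal F$ be the class of convex $F_\sigma$ subsets of $R^n$, including the empty set. Let $\mathcal F_\delta$ be the class of their countable intersections.

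**Theorem 1.** *Every realizable quadruple satisfies*

$$A,E\in\mathcal F,\quad B\in\mathcal F_\delta,\quad H\text{ is closed and convex},\quad A\subset B,\quad A\subset E\subset H.\tag{1.4}$$

*Conversely, suppose (1.4) holds.*

(a) *On a space with infinitely many atoms the quadruple is realizable. It is realizable by a linear program if and only if $B$ is closed.*

(b) *On a nonatomic space it is realizable if and only if $A=E$. It is realizable by a linear program if and only if, in addition, $B$ is closed and $H\subset B$.*

Strict feasibility creates further relations. Write $B^*=\{a: a\cdot x\le1\text{ for all }x\in B\}$.

**Theorem 2.** *The quadruple of every strictly feasible program satisfies*

$$\operatorname{int}A\ne\emptyset,\qquad H=\operatorname{cl}E,\qquad B\cap\operatorname{int}H\subset A,\tag{1.5}$$

*and also the following condition:*

(1.6) *$B=\bigcap_kB_k$ for sets $B_k\in\mathcal F$ such that each compact subset of $\operatorname{int}H$ lies in all but finitely many $B_k$.*

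*Conversely, let the space be nonatomic or have infinitely many atoms, and let the quadruple be realizable on it.*

(a) *If (1.5) and (1.6) hold, it is realizable by a strictly feasible program.*

(b) *It is realizable by a strictly feasible linear program if and only if (1.5) holds, $B$ is closed, and, with the origin placed in $\operatorname{int}A$, every accumulation point of the extreme points of $B^*$ belongs to $H^*$.*

All the realizations use one recourse variable and one second-stage constraint. On a nonatomic space, conditions (1.5) and (1.6) reduce to $\operatorname{int}A\neq\emptyset$ and $H=\operatorname{cl}A$.

The necessary conditions are proved in §2 and the constructions are given in §3. In §4 we decide when $\sigma$-induced sets can be recognized by their topological type. In §5 we use (1.5) to compute the gap between P and D.

Earlier work gives conditions under which induced sets are closed or coincide; see [4], [5] for linear programs and [3, §4] for convex ones. Several of the necessary conditions in Theorem 1 are already in [3]: the inclusions, the closedness of $H$, the equality $A=E$ on nonatomic spaces, and the closedness of $B$ for linear programs. We know of no earlier converse.

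The equality $\inf\mathrm P=\sup\mathrm D$ is proved in [1] for bounded $C_1$ and $C_2$. Pennanen and Perkkiö [6], [7] allow arbitrary measurable decisions and exclude gaps under conditions on recession directions. Sufficient conditions for dual attainment in more general models appear in [8], [9]. Our criterion needs strict feasibility and first-stage boundedness. It places no recession condition on the second stage, and it is necessary as well as sufficient.

## 2. Relations among the induced sets

Fix $z_0\in C_2$, and for $r=1,2,\dots$ put

$$\theta_r(s,x)=\min\{f(s,x,z): z\in C_2,\ |z-z_0|\le r\}.$$

These functions decrease with $r$. They are finite and convex in $x$, and bounded and measurable in $s$. Here we use that a pointwise bounded family of finite convex functions is uniformly bounded and equi-Lipschitz on compact sets [10, Thm. 10.6]. Minimizers can be chosen measurably [11, Thm. 14.37]. Define

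$$\psi_r(x)=\lim_k\operatorname*{ess\,sup}_{S\setminus T_k}\theta_r(\cdot,x),\qquad \chi_r(x)=\operatorname*{ess\,sup}_{S\setminus T_r}\theta_r(\cdot,x),\qquad \psi=\lim_r\psi_r=\lim_r\chi_r.$$

All these limits are decreasing. Each of $\psi_r,\chi_r,\psi$ is convex and nowhere $+\infty$, so it is either finite and continuous or identically $-\infty$. The definitions give

$$K_2=\bigcup_r\{x:\operatorname{ess\,sup}\theta_r(\cdot,x)\le0\},\qquad K_2^\circ=\bigcup_r\{\psi_r\le0\}.\tag{2.1}$$

**Lemma 1.** $K_2^{\circ\circ}=\{\psi\le0\}$.

*Proof.* Suppose $\psi(x)\le0$ and $\delta>0$. Some $z\in\mathcal Z$ makes every $f_{2i}-\delta$ singularly nonpositive. Nonnegative singular functionals are nonpositive on such functions [3, proof of Thm. 2]. Hence the left side of (1.3) is at most $\delta\sum_i y_i^\circ(1)$. Since $\delta$ is arbitrary, $x\in K_2^{\circ\circ}$.

Now suppose $\psi(x)>\delta>0$. We adapt the construction of singular functionals in that same proof. For each $r$, the inequality $\theta_r(s,x)>\delta$ holds on a subset of $S\setminus T_r$ of positive measure. For each such $s$, the minimax theorem gives a rational probability vector $\lambda$ with

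$$\min\Big\{\sum_i\lambda_if_{2i}(s,x,z): z\in C_2,\ |z-z_0|\le r\Big\}>\delta.$$

A single vector $\lambda^r$ therefore works on a set $U_r\subset S\setminus T_r$ of positive measure. Every atom outside $T_r$ has mass at most $1/r$, so we may shrink $U_r$ until $0<\sigma(U_r)\le1/r$.

Consider the functionals $u\mapsto\sigma(U_r)^{-1}\int_{U_r}\lambda^r\cdot u\,d\sigma$ on $\mathcal L^\infty_{m_2}$. Let $y^\circ$ be a weak* cluster point of them along $r=2^j$. It is nonnegative. It annihilates the functions that vanish on $\bigcup_{j\ge k}U_{2^j}$, a set of measure at most $2^{1-k}$, so it is singular. Every $z\in\mathcal Z$ satisfies $|z(s)-z_0|\le r$ a.s. for large $r$. Hence the left side of (1.3) is at least $\delta$. ∎

For continuous data the lemma gives $K_2^{\circ\circ}$ a concrete meaning.

**Corollary.** *Let $\sigma$ be a Borel measure of full support on a compact metric space $S$, and let the $f_{2i}$, $i\ge 1$, be continuous in $s$. Then $x\in K_2^{\circ\circ}$ if and only if $\inf_{z\in C_2}f(s,x,z)\le0$ at every nonisolated point $s$.*

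*Proof.* The functions $\theta_r(\cdot,x)$ are continuous, and the $T_k$ may be taken finite. The closures of $S\setminus T_k$ decrease to the compact set $S'$ of nonisolated points. Thus $\psi_r(x)=\sup_{S'}\theta_r(\cdot,x)$. By compactness, the decreasing limit in $r$ commutes with this supremum. ∎

When the sets $\Omega(s)$ are closed, $K_2^\sigma$ is an intersection of some of them [3, §4]. This fails in general. Let $s$ be uniform on the unit circle, and take the constraints $|x|\le1$ and $s\cdot x+e^{-z}\le1$ with $z\in R$. Then $K_2^\sigma$ is the closed disc, while $\Omega(s)$ omits the point $s$. A countable representation nevertheless exists.

**Lemma 2.** *For measurable $S_0\subset S$, the set of $x$ lying in $\Omega(s)$ for almost every $s\in S_0$ belongs to $\mathcal F_\delta$. It is closed if the program is linear.*

*Proof.* Let $V_r(x)=\sigma\{s\in S_0:\theta_r(s,x)>0\}$. These functions are lower semicontinuous by Fatou's lemma. They decrease to $V(x)=\sigma\{s\in S_0:x\notin\Omega(s)\}$. Put

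$$G_k=\bigcup_r\operatorname{conv}\{x:|x|\le r,\ V_r(x)\le1/k\}.$$

This is an increasing union of compact convex sets, and it contains $\{V=0\}$. By Carathéodory's theorem, each point of $G_k$ is a convex combination of at most $n+1$ points at which $V\le1/k$. Since $\Omega(s)$ is convex, $V\le(n+1)/k$ on $G_k$. Hence $\{V=0\}=\bigcap_kG_k$.

In a linear program $\Omega(s)$ is polyhedral, so $V$ itself is lower semicontinuous. ∎

*Proof of necessity in Theorem 1.* Formula (2.1) and the two lemmas give (1.4), and the closedness of $B$ for linear programs. On a nonatomic space $T_k=\emptyset$, so $A=E$. On such a space, $x\in H$ implies $\inf_{z\in C_2}f(s,x,z)\le0$ a.s. In a linear program this infimum is attained or equals $-\infty$, so $x\in B$. ∎

*Proof of necessity in Theorem 2.* For large $r$, the continuous function $\operatorname{ess\,sup}\theta_r(\cdot,x)$ is negative at $\tilde x$. Hence $\tilde x\in\operatorname{int}A$ and $\psi(\tilde x)<0$. By convexity,

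$$\operatorname{int}H=\{\psi<0\}=\bigcup_r\{\chi_r<0\}\subset E.\tag{2.2}$$

This gives $H=\operatorname{cl}E$.

On the $j$th atom, each $\theta_r(s,\cdot)$ is almost surely a fixed function, being determined by its values at rational points. So $\Omega(s)$ is almost surely a fixed set $\Omega_j\in\mathcal F$ there. Let $x\in B\cap\operatorname{int}H$. By (2.2), $x$ has a bounded feasible recourse outside some $T_r$. It has a constant feasible recourse on each atom of $T_r$. Thus $x\in A$, and (1.5) holds.

The sets $\{\chi_r<0\}$ are open and increasing. A compact subset of $\operatorname{int}H$ lies in one of them, hence in $\Omega_j$ for all large $j$. It also lies in the set $B_0$ that Lemma 2 associates with the nonatomic part of $S$. Since $B=B_0\cap\bigcap_j\Omega_j$ and $B_0\in\mathcal F_\delta$, condition (1.6) follows.

In the linear case each $\Omega_j$ is a finite intersection of closed half-spaces, and $B_0$ is a countable one. With $0\in\operatorname{int}A$, we may therefore take $B_k=\{x:a_k\cdot x\le1\}$ in (1.6), where $(a_k)$ is bounded and zero terms are allowed. By (1.6), every cluster point of $(a_k)$ lies in $H^*$. The compact set $B^*$ is the convex hull of $\operatorname{cl}\{0,a_1,a_2,\dots\}$, so its extreme points lie in this closure. Their accumulation points are thus cluster points of $(a_k)$. ∎

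**Corollary 2A.** *If P is strictly feasible, then $\operatorname{ri}K_1\subset K_2^{\circ\circ}$ if and only if $\operatorname{ri}K_1\subset K_2^\circ$.*

*Proof.* The first inclusion implies $K_1\subset K_2^{\circ\circ}$. Each point of $\operatorname{ri}K_1$ has the form $(1-t)x+t\tilde x$ with $x\in K_1$ and $0<t\le1$. It therefore lies in $\operatorname{int}K_2^{\circ\circ}\subset K_2^\circ$. The converse is immediate. ∎

## 3. Programs with prescribed induced sets

The next lemma refines the known fact that every nonempty convex $F_\sigma$ set is the domain of a closed convex function.

**Lemma 3.** *Let $G\in\mathcal F$ and let $L\subset G$ be compact. There are affine functions $\ell_j(x)=a_j\cdot x-b_j$ such that*

$$|a_j|\to\infty,\qquad \ell_j\le0\text{ on }L,\qquad G=\{x:\sup_j\ell_j(x)<\infty\}.$$

*Proof.* If $G$ is empty, take $\ell_j(x)=j\,e\cdot x+j^2$ for a unit vector $e$. Otherwise write $G$ as an increasing union of nonempty compact sets $L_k\supset L$. Put $c_k=k(1+\max_{L_k}|x|)$ and $\gamma(x)=\inf\{c_k:x\in L_k\}$.

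The function $\gamma$ is proper and lower semicontinuous, and $\gamma(x)/|x|\to\infty$ as $|x|\to\infty$. The convex hull $\beta$ of a function with these properties has the same properties, and its domain is $\operatorname{conv}\operatorname{dom}\gamma$ [11, Cor. 3.47]. Thus $\operatorname{dom}\beta=G$, $\beta\le c_1$ on $L$, the conjugate $\beta^*$ is finite, and $\beta^{**}=\beta$.

Let $(a_j)$ enumerate the integer lattice, and let $b_j=\min\{\beta^*(a):|a-a_j|_\infty\le1\}$. Then

$$\beta(x)-|x|_1\le\sup_j(a_j\cdot x-b_j)\le\beta(x)+|x|_1.$$

The supremum is finite exactly on $G$ and is bounded above on $L$. Adding one large constant to all the $b_j$ finishes the proof. ∎

By a *list* we mean a pointwise bounded sequence $(h_j)$ of finite convex functions of $(x,z)\in R^n\times R$, each nonincreasing in $z$. A list defines a program with $C_1=R^n$, $C_2=R$, no first-stage inequalities and one second-stage constraint.

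If there are infinitely many atoms, we put $f(s,\cdot,\cdot)=h_j$ on the $j$th atom and $f=-1$ on the rest of $S$. By (2.1) and Lemma 1,

$$\begin{aligned}K_2&=\{x:\exists z\ \forall j\ \ h_j(x,z)\le0\},&\quad K_2^\circ&=\{x:\exists z\ \ \limsup_jh_j(x,z)\le0\},\\ K_2^\sigma&=\{x:\forall j\ \exists z\ \ h_j(x,z)\le0\},& K_2^{\circ\circ}&=\{x:\inf_z\limsup_jh_j(x,z)\le0\}.\end{aligned}\tag{3.1}$$

Two operations will be used. *Merging* finitely many lists into one sequence intersects their quadruples componentwise, by monotonicity in $z$. *Repeating* a list, so that each term occurs infinitely often, replaces $\limsup$ by $\sup$ in (3.1).

On a nonatomic space, we partition $S$ into countably many sets of positive measure and use $h_j$ on the $j$th. The resulting quadruple is that of the repeated list.

*Proof of sufficiency in Theorem 1.* We build three kinds of lists.

(I) For $G\in\mathcal F$, take $\ell_j$ from Lemma 3 and put $h_j=\varepsilon_j(\ell_j(x)-z)$. Choose $\varepsilon_j>0$ so that all coefficients of $h_j$ have modulus at most $1/j$. The quadruple is $(G,R^n,R^n,R^n)$.

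The repeated list has quadruple $(G,R^n,G,R^n)$. To check the last entry, fix $x$ and $\delta>0$. All but finitely many $h_j(x,z)$ are at most $\delta$ for every $z\ge0$, and the others are negative for large $z$.

(II) Write $H=\{x:\lambda_j(x)\le0\text{ for all }j\}$, where the $\lambda_j$ are affine with coefficients in $[-1,1]$ and each occurs infinitely often. Put $h_j=\lambda_j(x)-z/j$. For $z\ge0$, both $\limsup_jh_j$ and $\sup_jh_j$ equal $\sup_j\lambda_j$. The quadruple is $(H,R^n,H,H)$, with or without repetition.

(III) Write $B=\bigcap_kB_k$ with $B_k\in\mathcal F$, and write $A$ as an increasing union of compact sets $A_k$. Lemma 3, applied to $A_k\subset B_k$, gives functions $\ell_{kj}$. Put

$$h_k(x,z)=\sup_j\varepsilon_{kj}(\ell_{kj}(x)-z),$$

where $\varepsilon_{kj}>0$ makes all coefficients of the $(k,j)$ term at most $1/(kj)$ in modulus. Then $h_k(x,z)\le0$ exactly when $z\ge\sup_j\ell_{kj}(x)$, so $K_2^\sigma=B$. For $x\in A$ this threshold is finite for every $k$ and nonpositive for large $k$, so $K_2\supset A$. Since $h_k\to0$ pointwise, $K_2^\circ=K_2^{\circ\circ}=R^n$. After repetition $K_2^{\circ\circ}$ is still $R^n$, by the argument in (I).

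Now merge (I) for $A$, the repeated (I) for $E$, (II) and (III). The quadruple is $(A,B,E,H)$. Repeating the merged list gives $(A,B,A,H)$, as required on a nonatomic space.

Only (III) is nonlinear. If $B$ is closed, write $B=\{x:\mu_k(x)\le0\text{ for all }k\}$ with $\mu_k$ affine and with coefficients in $[-1,1]$. Replace (III) by $h_k=\mu_k/k$. Its quadruple is $(B,B,R^n,R^n)$, or $(B,B,B,B)$ after repetition. This proves the linear assertions, using $H\subset B$ in case (b). ∎

*Proof of sufficiency in Theorem 2.* Place the origin so that $N=\{|x|\le\rho\}\subset A$ for some $\rho>0$. Suppose $N\subset L\subset G$, with $L$ compact and $G\in\mathcal F$. The functions of Lemma 3 then satisfy $b_j\ge\rho|a_j|$, so $b_j\to\infty$. Let $J(G,L)$ be the list

$$h_j(x,z)=\frac{\ell_j(x)-z}{1+b_j}.$$

Its terms equal $-1$ at $(0,1)$, and they have a common Lipschitz constant depending only on $\rho$. Its first two sets are $K_2=G$ and $K_2^\sigma=R^n$. Also $\limsup_jh_j(x,0)\le0$ on $G$, and hence on $\operatorname{cl}G$.

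We merge three lists, all of whose terms equal $-1$ at $(0,1)$. The resulting program is therefore strictly feasible.

The first list is $J(A\cup\operatorname{int}H,N)$. The set $A\cup\operatorname{int}H$ is convex because $A\subset H$, and its closure is $H$. This list has $K_2=A\cup\operatorname{int}H$, $K_2^\sigma=R^n$ and $K_2^\circ\supset H$.

The second list is $J(E,N)$, repeated. By (3.1) and the necessity of (1.5), its quadruple is $(E,R^n,E,H)$.

For the third list take the sets $B_k$ of (1.6). Exhaust $\operatorname{int}H$ by increasing compact sets $M_i$, with $M_0=\emptyset$. Let $i(k)$ be the largest $i\le k$ with $M_i\subset B_k$; then $i(k)\to\infty$. With $A_k$ as in (III), let $h_k$ be the supremum of the terms of $J(B_k,\ N\cup A_k\cup M_{i(k)})$. As in (III), the list $(h_k)$ has $K_2^\sigma=B$ and $A\subset K_2\subset B$. Moreover $\limsup_kh_k(x,0)\le0$ on $\operatorname{int}H$, and hence on $H$ by the common Lipschitz constant. So $K_2^\circ\supset H$.

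The merged list has $K_2^\sigma=B$, $K_2^\circ=E$ and $K_2^{\circ\circ}=H$. By (1.5), it also has

$$A\subset K_2\subset(A\cup\operatorname{int}H)\cap B=A.$$

On a nonatomic space the same list gives $K_2=K_2^\circ=A=E$ and $K_2^\sigma=B$. Strict feasibility then forces $K_2^{\circ\circ}=\operatorname{cl}E=H$. This proves (a).

For (b), let $(a_k)$ be a sequence of distinct points dense in the set of extreme points of $B^*$. If that set is finite, continue the sequence with zeros. Then $B=\bigcap_k\{x:a_k\cdot x\le1\}$, and all cluster points of $(a_k)$ lie in $H^*$. The list $h_k=a_k\cdot x-1$ thus has $K_2=K_2^\sigma=B$ and $K_2^\circ\supset H$. It can replace the third list. ∎

The remaining probability spaces have finitely many atoms, and they add little to Theorem 1. By §2, these atoms do not affect $K_2^\circ$ or $K_2^{\circ\circ}$. They intersect both $K_2$ and $K_2^\sigma$ with one set of $\mathcal F$, which can be prescribed by a single function of type (III).

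## 4. Analysis of $\sigma$-induced sets

By Theorem 1, the $\sigma$-induced sets are exactly the members of $\mathcal F_\delta$. Each is a convex $F_{\sigma\delta}$ set. The converse asks whether a representation by $F_\sigma$ sets can always be replaced by a convex one.

Preiss [12], answering a question of Klee, showed that every convex Borel set in $R^n$ is generated from compact convex sets by transfinitely iterated increasing unions and intersections. The issue here is whether a particular level of that construction is preserved. The answer depends on the faces of the closure.

**Theorem 3.** *For a nonempty closed convex set $C\subset R^n$ the following are equivalent.*

(a) *Every convex $F_{\sigma\delta}$ set with closure $C$ is a $\sigma$-induced set.*

(b) *Every convex $G_\delta$ set with closure $C$ is a $\sigma$-induced set.*

(c) *The proper faces of $C$ have dimension at most two, and only countably many have positive dimension.*

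*Proof.* A closed convex set of dimension at most two satisfies (c), because the relative interiors of its edges are disjoint open subsets of its relative boundary.

*(c) implies (a).* We use induction on $\dim C$, the case of a point being trivial. Let $B$ be a convex $F_{\sigma\delta}$ set with closure $C$, so that $\operatorname{ri}C\subset B$.

Let $G$ be a proper face of positive dimension. Either $B\cap G$ is empty, or the induction hypothesis applies to its closure. Hence $B\cap G=\bigcap_kG_k$ with $G_k\in\mathcal F$ and $G_k\subset G$. Since $G$ is a face, the $F_\sigma$ sets $(C\setminus G)\cup G_k$ are convex.

The extreme points of $C$ form a $G_\delta$ set. Those outside $B$ therefore form a countable union of $G_\delta$ sets $Z_k$, and each $C\setminus Z_k$ belongs to $\mathcal F$. We have found countably many sets of $\mathcal F$ containing $B$. Together with $C$, they exclude every point outside $B$.

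*(a) implies (b).* Every $G_\delta$ set is an $F_{\sigma\delta}$ set.

*(b) implies (c).* Suppose first that the proper faces have dimension at most two, but uncountably many have positive dimension. Each maximal proper face contains only countably many of these. So there are uncountably many maximal proper faces of positive dimension. Choose a nondegenerate closed segment in the relative interior of each.

Call segments $I,I'\subset C$ *opposed* if $\tfrac12(I+I')\subset\operatorname{ri}C$. This is an open condition on pairs of segments in $C$. The chosen segments are pairwise opposed, since a proper face containing one of these midpoints would contain two distinct maximal faces.

Identify a segment with its pair of endpoints. Pass to an uncountable subfamily that has lengths at least some $\delta>0$ and has no isolated members. Any ball centered at a member contains two disjoint, arbitrarily small closed balls centered at members. We can choose them so that the segments of $C$ in one are opposed to those in the other. Iteration gives a Cantor set $\Delta$ of pairwise opposed segments $[p_t,q_t]$.

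These segments are limits of members, so they have length at least $\delta$ and lie in the relative boundary of $C$. Being opposed, they are disjoint. Thus $\kappa(t,u)=(1-u)p_t+uq_t$ embeds $\Delta\times[0,1]$ in the relative boundary.

Choose a Borel set $M\subset\Delta$ that is not an $F_{\sigma\delta}$ [13, Thm. 22.4]. Every Borel set in a Polish space is a one-to-one continuous image of a closed subset of the irrationals [13, Thm. 13.7]. Apply this to $M$ with the irrationals in $(\frac12,1)$, and to $\Delta\setminus M$ with those in $(0,\frac12)$. The two graphs form a $G_\delta$ set $W\subset\Delta\times[0,1]$ with exactly one point $(t,u(t))$ over each $t$. We have $u(t)>\frac12$ on $M$ and $u(t)<\frac12$ off $M$.

The set $B=\operatorname{ri}C\cup\kappa(W)$ is a $G_\delta$ with closure $C$. It is convex because the segments are opposed. Suppose $B=\bigcap_kB_k$ with $B_k\in\mathcal F$, and put

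$$M_k=\{t:\kappa(t,u)\in B_k\text{ for some }u\ge\tfrac12\}.$$

Each $M_k$ is a countable union of compact sets and contains $M$. If some $t\notin M$ belonged to every $M_k$, convexity would put $\kappa(t,\frac12)$ in every $B_k$, although this point is not in $B$. Hence $M=\bigcap_kM_k$, contrary to the choice of $M$. So (b) fails.

Finally, suppose a proper face $G$ has dimension at least three. It contains a three-dimensional solid circular cylinder. By the case just treated, this cylinder contains a convex $G_\delta$ set $B'\notin\mathcal F_\delta$. The convex $G_\delta$ set $\operatorname{ri}C\cup B'$ meets $G$ in $B'$, so it is not in $\mathcal F_\delta$ either. ∎

**Corollary 3A.** *For $n\le2$ the $\sigma$-induced sets are exactly the convex $F_{\sigma\delta}$ sets. For $n\ge3$ some bounded convex $G_\delta$ set is not $\sigma$-induced by any program.*

*Example 1.* Condition (1.6) does not follow from (1.4) and (1.5). Let $I$ be the arc of the unit circle on which $\xi_2>0$ and $|\xi_1|\le\frac1{10}$. Let $B$ be the open unit disc together with a $G_\delta$ subset of $I$ that is not an $F_\sigma$. Put $E=H=\{\xi_1\ge\frac12\}$ and $A=B\cap H$. Then (1.4) and (1.5) hold.

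Every convex set containing $B$ and the point $(1,100)\in\operatorname{int}H$ contains $I$. Under (1.6), $B\cap I$ would therefore be a finite intersection of $F_\sigma$ sets, which it is not.

## 5. The gap between P and D

Define

$$Q(s,x)=\inf\{f_{20}(s,x,z):z\in C_2,\ f(s,x,z)\le0\},\qquad\Phi(x)=f_{10}(x)+\int Q(s,x)\,\sigma(ds).$$

The integral is taken to be $+\infty$ when the positive part of $Q(\cdot,x)$ is not summable. Thus $\Phi$ is the expected cost when the recourse need not be bounded, and $\Phi=+\infty$ outside $K_2^\sigma$.

**Theorem 4.** *If P is strictly feasible, then*

$$\inf\mathrm P=\inf\{\Phi(x):x\in K_1\cap K_2^{\circ\circ}\}.\tag{5.1}$$

*If in addition $K_1\cap K_2^\sigma$ is bounded, then*

$$\sup\mathrm D=\inf\{\Phi(x):x\in K_1\}.\tag{5.2}$$

*Proof.* Put $q(s)=f_{20}(s,\tilde x,\tilde z(s))$ and $x_t=(1-t)x+t\tilde x$ for $0<t<1$.

Restrict the recourse to $|z-z_0|\le r$, select minimizers measurably, and let $r\to\infty$. Monotone convergence gives

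$$\inf\mathrm P=\inf_{K_1\cap K_2}\Phi.\tag{5.3}$$

Let $x\in K_1\cap K_2^{\circ\circ}$ with $\Phi(x)<\infty$. Then $x_t\in K_2^\sigma\cap\operatorname{int}K_2^{\circ\circ}$, so $x_t\in K_1\cap K_2$ by (1.5). Convexity gives $Q(s,x_t)\le(1-t)Q(s,x)+tq(s)$. Hence $\limsup_{t\downarrow0}\Phi(x_t)\le\Phi(x)$, which proves (5.1).

Let $v=\inf_{K_1}\Phi$. For $x\in K_1$ and nonnegative multipliers $y$, the same truncation gives

$$g(y)\le f_{10}(x)+\int\inf_{z\in C_2}\Big(f_{20}+\sum_iy_{2i}f_{2i}\Big)d\sigma\le\Phi(x).$$

Thus $\sup\mathrm D\le v$, and we may assume $v>-\infty$. Then $Q(\cdot,\tilde x)$ is summable. With $f_+=\max(f,0)$, define

$$m(s)=1+\frac{q(s)-Q(s,\tilde x)}{\varepsilon},\qquad Q_k(s,x)=\inf_{z\in C_2}\{f_{20}(s,x,z)+k\,m(s)f_+(s,x,z)\},\quad k\ge1.$$

*The functions $Q_k(\cdot,x)$ are summable.* Suppose $z\in C_2$ and $f(s,\tilde x,z)=u>0$. Then $(\varepsilon z+u\tilde z(s))/(\varepsilon+u)$ is a feasible recourse for $\tilde x$. By convexity, $f_{20}(s,\tilde x,z)+m(s)u\ge Q(s,\tilde x)$. Hence $Q_k(s,\tilde x)=Q(s,\tilde x)$ a.s.

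For every $x$, the choice $z=\tilde z(s)$ bounds $Q_k(\cdot,x)$ above by a summable function. Convexity then gives a summable lower bound, through $Q_k(s,x)\ge2Q(s,\tilde x)-Q_k(s,2\tilde x-x)$. The functions $\Phi_k=f_{10}+\int Q_k\,d\sigma$ are therefore finite and convex. They increase to $\Phi_\infty=f_{10}+\int Q_\infty\,d\sigma$, where $Q_\infty=\lim_kQ_k\le Q$.

*We have $\Phi_\infty\ge v$ on $K_1$.* Suppose $Q_\infty(s,x)<\infty$. Choose $z_k\in C_2$ at which $f_{20}+kmf_+\le Q_\infty+1/k$. Since also $f_{20}+mf_+\ge Q_1$, it follows that $f_+(s,x,z_k)\to0$. For large $k$, the point $(1-t)z_k+t\tilde z(s)$ is then a feasible recourse for $x_t$. Hence

$$Q(s,x_t)\le(1-t)Q_\infty(s,x)+tq(s).$$

Integrating and letting $t\downarrow0$ proves the claim. It also shows that every $x\in K_1$ with $\Phi_\infty(x)<\infty$ lies in the bounded set $\operatorname{cl}(K_1\cap K_2^\sigma)$.

*The values $\inf_{K_1}\Phi_k$ tend to $v$.* The closed convex sets $X_k(\alpha)=\{x\in K_1:\Phi_k(x)\le\alpha\}$ decrease with $k$. For $\alpha=\Phi(\tilde x)$ they contain $\tilde x$ and have bounded intersection. One of them is bounded, since otherwise compactness of the unit sphere would give a common ray from $\tilde x$. For $\alpha<v$, the sets $X_k(\alpha)$ are therefore eventually compact. Their intersection is empty, so one of them is empty.

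*Conclusion of the proof.* Let $\mathrm P_k$ have the same first stage as P, recourse $(z,u)\in C_2\times[0,\infty)$, constraints $f_{2i}-u\le0$, and recourse cost $f_{20}+km(s)u$. This program is strictly feasible, and its induced set is $R^n$. By (5.3) and [3, Thm. 1],

$$\inf_{K_1}\Phi_k=\inf\mathrm P_k=\max\mathrm D_k.$$

Taking $u=0$ shows that the objective of $\mathrm D_k$ is at most $g$. Letting $k\to\infty$ gives $v\le\sup\mathrm D$. ∎

**Corollary 4A.** *Suppose the constraints are strictly feasible and $K_1\cap K_2^\sigma$ is bounded. Then $\inf\mathrm P=\sup\mathrm D$ for all costs $f_{10},f_{20}$ if and only if*

$$K_1\cap K_2^\sigma\subset K_2^{\circ\circ}.\tag{5.4}$$

*Proof.* Under (5.4), the infima in (5.1) and (5.2) agree. If (5.4) fails, take $f_{20}=0$ and a linear $f_{10}$ that strongly separates a point of $K_1\cap K_2^\sigma$ from the closed convex set $K_2^{\circ\circ}$. ∎

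**Corollary 4B.** *Suppose P is strictly feasible, $K_1\cap K_2^\sigma$ is bounded, and $f_{2i}(s,x,z)=u_i(s,x)+w_i(z)$ for $i\ge1$. Then $\inf\mathrm P=\sup\mathrm D$, whether or not $C_2$ is bounded.*

*Proof.* Fix $x\in K_2^\sigma$ and $\delta>0$. The vectors $u(s,x)$ with $x\in\Omega(s)$ form a bounded set. Choose a finite $\delta$-net among them, and a feasible recourse for each member of the net. These recourses show that $\theta_r(s,x)\le\delta$ a.s. for large $r$. Hence $\psi(x)\le0$, and (5.4) holds by Lemma 1. ∎

*Example 2.* Let $s$ be uniform on $[0,1]$. Minimize $-x$ over $K_1=[-1,1]$ subject to $x\le sz$, with $C_2=[0,\infty)$. Such degenerating recourse coefficients are familiar from the linear theory (cf. [4]). The program is strictly feasible and $K_2^\sigma=R$, while the other three sets equal $(-\infty,0]$. Theorem 4 gives $\inf\mathrm P=0$ and $\sup\mathrm D=-1$. Thus [3, Thm. 1] fails if relatively complete recourse is read, as it now often is, to mean $K_1\subset K_2^\sigma$.

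*Example 3.* The boundedness assumption cannot be dropped. With the same $s$, minimize $\xi_1$ over $R^2$ subject to $s\xi_2\le\xi_1$. The program is strictly feasible, the four sets coincide, and $\inf\mathrm P=0$. A finite dual value would require $y\ge0$ with $\int y\,ds=1$ and $\int sy\,ds=0$. Hence $\sup\mathrm D=-\infty$.

## 6. Conclusion

The question left open in [3] has two answers. In general, $K_2^\circ$ can be any convex $F_\sigma$ subset of any closed convex set $K_2^{\circ\circ}$, even for a program with one linear constraint. Under strict feasibility, $K_2^{\circ\circ}$ is the closure of $K_2^\circ$, and substituting it in [3, Thm. 1] gives an equivalent theorem.

The two closed sets $\operatorname{cl}K_2^\sigma$ and $K_2^{\circ\circ}$ record different restrictions. Under the assumptions of Theorem 4, summable multipliers recover the value of the problem with unrestricted measurable recourse. Requiring the recourse to be bounded has the same effect on the value as adding the constraint $x\in K_2^{\circ\circ}$, and the duality gap is exactly the cost of that constraint.
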